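# Alternating Minimization for Structured Multi-Response Regression: Global Optimality and Near-Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-response regression with correlated noise, the coefficient vector and the noise covariance are usually fitted together by alternating minimization (AltMin). Existing high-dimensional guarantees bring the iterates within a statistical tolerance of the truth, but do not show that they converge. We prove exact convergence for Gaussian designs, every convex structural constraint and arbitrary noise. Let $m$ be the number of responses and $w$ the Gaussian width of the structure. With $n\gtrsim m+w^2$ samples, the non-convex likelihood has exactly one stationary point, and AltMin converges to this global optimum from every feasible initialization. The sample size and the contraction factor are both sharp. We then go below this sample size, where the maximum likelihood estimator may not exist. For well-conditioned noise, $n\gtrsim m\log m+w^2/m$ samples suffice for randomly initialized AltMin to converge to a point with the oracle error. This is optimal up to the factor $\log m$.

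## 1 Introduction

We study the pooled linear model with $m$ responses,

$$y_i=X_i\theta_*+\eta_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\in\mathbb R^{m\times p}$ and the noise $\eta_i\in\mathbb R^m$ has an unknown correlation structure. A function $f$, such as a norm, describes the structure of $\theta_*$ through the closed set $\mathcal R=\{\theta:f(\theta)\le f(\theta_*)\}$. The constrained Gaussian maximum likelihood estimator (MLE) solves

$$\min_{\theta\in\mathcal R,\ \Sigma\succ0}\ \frac1{2n}\sum_{i=1}^n\|\Sigma^{-1/2}(y_i-X_i\theta)\|^2+\frac12\log\det\Sigma.\tag{2}$$

This problem is non-convex even when $f$ is convex. With $\hat\Sigma(\theta)=\frac1n\sum_i(y_i-X_i\theta)(y_i-X_i\theta)^T$, AltMin repeats

$$\hat\Sigma_{(t+1)}=\hat\Sigma(\hat\theta_{(t)}),\qquad \hat\theta_{(t+1)}\in\operatorname*{argmin}_{\theta\in\mathcal R}\sum_{i=1}^n\|\hat\Sigma_{(t+1)}^{-1/2}(y_i-X_i\theta)\|^2.\tag{3}$$

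The iteration goes back to Oberhofer and Kmenta [13]. The finite-sample analyses in [7, 3] use fresh data at each step. The closest work to ours is that of Chen and Banerjee [4], who removed resampling. For sub-Gaussian data with noise covariance $\Sigma_*$, they obtain the oracle error $w/\sqrt{n\operatorname{Tr}\Sigma_*^{-1}}$ from a good initialization when

$$n\gtrsim\operatorname{cond}(\Sigma_*)^2\max\{w^4/m,\ m^3/w^2,\ m^2\}.\tag{4}$$

Their bound for arbitrary initializations has $w+m$ in place of $w$. They set aside the convergence of the iterates and the comparison of local minima. Related alternating schemes converge locally, up to a statistical tolerance [6, 8], as in the theory of gradient methods in [1].

Uniqueness is a real issue, since likelihoods of this type can be multimodal already with two responses [5]. For other non-convex risks, it has been studied through uniform convergence, including under an $\ell_1$ penalty [11], and through the Kac–Rice formula in proportional asymptotics [10, 2, 12]. Those results do not cover (2) or a general convex constraint.

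Let $r\in[1,m]$ be the effective rank of the noise precision matrix. We strengthen the conclusions of [4] in three ways.

1. **Global optimality.** If $n\gtrsim m+w^2$, problem (2) has a single stationary point, and AltMin converges to it from every feasible start. No condition number appears.
2. **Sharp convergence rate.** The distance to the MLE tends to zero geometrically with factor $O((m+w^2/r)/n)$, and this order is attained.
3. **Fewer samples than the MLE needs.** From a suitable initialization independent of the design, AltMin converges and has the oracle error once $n\gtrsim(w^2+m^2\log m)/r$. For well-conditioned noise, every independent initialization is suitable and the requirement is $n\gtrsim w^2/m+m\log m$.

For example, take well-conditioned noise and $w\asymp m$. Condition (4) asks for $m^3$ samples, the MLE may need $m^2$ samples to exist, and we need $m\log m$.

We assume less than [4] about the noise and more about the design, which we take to be Gaussian. Some extra design assumption is necessary, because uniqueness is false under the assumptions of [4] alone.

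Section 2 describes the method, Section 3 states the guarantees, and Section 4 shows their sharpness. Section 5 concludes. The proofs are in the supplementary material.

## 2 Strategy for Exact Convergence

The analysis in [4] uses bounds that are uniform over the cone of feasible directions at $\theta_*$. To prove convergence we must instead compare an iterate with the limit point. Differences of feasible points can fill all of $\mathbb R^p$, so such bounds leave a tolerance term. We use three ideas to remove it and to lower the sample size.

First, we rescale each difference by the square root of its excess cost. At the projection of a Gaussian vector onto a convex set, the rescaled differences have width $O(w)$ at all scales simultaneously. The proof combines the Maurey–Pisier rotation [14] with a maximal inequality.

Second, we transfer this property to a stationary point of (2) by a Kac–Rice count for Robinson's normal map [15]. The count is controlled by the Wills functional, in Vitale's Gaussian form [18]. It costs a factor $e^{O(w^2)}$, with no dependence on $p$.

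Third, when $n\ll w^2$ there can be points near $\theta_*$ with singular residual covariance. We show that the trajectory avoids them by deleting one response direction from the design. This adapts the leave-one-out analysis of iterative algorithms in [9].

## 3 Guarantees for Alternating Minimization

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $E\in\mathbb R^{n\times m}$ have rows $\eta_i^T$.

**(A1)** The entries of $X_1,\dots,X_n$ are independent standard Gaussians.

**(A2)** The matrix $E$ has rank $m$ and is independent of the designs.

Correlated designs $\Xi^{1/2}X_i\Lambda^{1/2}$ reduce to (A1) by the maps $y\mapsto\Xi^{-1/2}y$ and $\theta\mapsto\Lambda^{1/2}\theta$, which commute with (3). All probabilities below are conditional on $E$.

**Definition 1 (cap and width).** As in [4], let $\mathcal C=\operatorname{cone}(\mathcal R-\theta_*)\cap\mathbb S^{p-1}$, assumed nonempty. Let $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$ for standard Gaussian $g$. Throughout, $\omega$ is any number with $\omega\ge\max\{w(\mathcal C),1\}$.

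**Definition 2 (effective rank and oracle error).** Set

$$S=\frac{E^TE}n,\qquad \sigma=\lambda_{\min}(S),\qquad r=\sigma\operatorname{Tr}S^{-1},\qquad e_{\rm orc}=\frac{\omega}{\sqrt{n\operatorname{Tr}S^{-1}}}.$$

For the sub-Gaussian noise of [4] and $n\gtrsim m$, we have $\frac12\Sigma_*\preceq S\preceq2\Sigma_*$ with high probability [17, Section 4.6]. One may then read $\Sigma_*$ for $S$.

Minimizing (2) over $\Sigma$ leaves, up to constants, $\ell(\theta)=\log\det\hat\Sigma(\theta)$. Its gradient at $\theta$ is a positive multiple of the gradient of the least squares objective in (3) with covariance $\hat\Sigma(\theta)$. For convex $f$, the stationary points of $\ell$ on $\mathcal R$ are therefore exactly the fixed points of (3).

### 3.2 Global Optimality from Arbitrary Initializations

**Theorem 1 (convergence to the global MLE).** *There are absolute constants $C_0,C_1$ with the following property. Assume (A1), (A2) and $n\ge C_0(m+\omega^2)$. With probability at least $1-C_1e^{-\omega^2}$, the following hold simultaneously for all $\hat\theta_{(0)}\in\mathcal R$.*

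*(a) For any $f$ and all $T\ge0$,*
$$\|\hat\theta_{(T)}-\theta_*\|\le C_1e_{\rm orc}+2^{-T}\|\hat\theta_{(0)}-\theta_*\|.$$

*(b) If $f$ is convex, $\ell$ has exactly one stationary point $\hat\theta$ on $\mathcal R$, and $(\hat\theta,\hat\Sigma(\hat\theta))$ is the unique global minimizer of (2). Let $T_0\ge0$ be an integer with $\|\hat\theta_{(0)}-\theta_*\|\le2^{T_0}e_{\rm orc}$. Then for $T\ge T_0$,*

$$\|\hat\theta_{(T)}-\hat\theta\|\le C_1e_{\rm orc}\,\rho_n^{\,T-T_0},\qquad \rho_n=C_1\frac{m+\omega^2/r}{n}\le\frac12.\tag{5}$$

**Remark:** Part (a) is a localization step, and (b) is the main assertion. Since (5) has no error floor, all initializations lead to the same estimator. Up to a constant, $\rho_n$ is at most the square of the factor $(m+\omega)/\sqrt{nr}$ in [4, Theorem 1].

### 3.3 Improved Sample Size with Independent Initializations

**Definition 3 ($k$-admissible initialization).** An initialization is $k$-admissible in either of two cases:

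- $\hat\theta_{(0)}$ is independent of the designs given $E$, and $\operatorname{cond}(I+\|\hat\theta_{(0)}-\theta_*\|^2S^{-1})\le k$;
- the first step is ordinary least squares, meaning $\hat\Sigma_{(1)}=I$, and $\operatorname{cond}(S)\le k$.

Every independent initialization, however distant, is $\operatorname{cond}(S)$-admissible. One within distance $\sqrt\sigma$ of $\theta_*$, the radius used in [4, Theorem 2], is $2$-admissible for every $S$.

**Theorem 2 (convergence below the MLE threshold).** *For each $k\ge1$ there are constants $C_0,C_1,c>0$, depending only on $k$, with the following property. Assume (A1), (A2), a convex $f$, a $k$-admissible initialization, and*

$$n\ge C_0\,\frac{\omega^2+m^2\log(2m)}{r}.$$

*With probability at least $1-C_1e^{-\omega^2}-C_1e^{-cn}$, all iterates of (3) are well defined and converge to a stationary point $\hat\theta$ of $\ell$. For all $T\ge1$,*

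$$\|\hat\theta-\theta_*\|\le C_1e_{\rm orc},\qquad \|\hat\theta_{(T)}-\hat\theta\|\le\sqrt\sigma\,\bar\rho_n^{\,T-1/2},\qquad \bar\rho_n=C_1\frac{\omega^2+m^2\log(2m)}{nr}\le\frac12.$$

**Remark:** The algorithm uses no sample splitting, covariance regularization or early stopping. When $\operatorname{cond}(S)$ is bounded, $r\asymp m$ and the requirement is $n\gtrsim m\log(2m)+\omega^2/m$. Only the logarithm can be superfluous. Invertibility of $\hat\Sigma$ needs $n\ge m$, and for $\mathcal R=\mathbb R^p$, identifying $\theta_*$ needs $nm\ge p\asymp w^2$ even with known covariance.

**Remark:** The proofs use convexity of $\mathcal R$ only within distance $\sqrt\sigma$ of $\theta_*$. Both theorems therefore also hold for $f=\|\cdot\|_0$ when the nonzero entries of $\theta_*$ exceed $\sqrt\sigma$ in absolute value, with "fixed point" in place of "stationary point".

## 4 Sharpness

**Proposition 1 (limits of the guarantees).** *In (i) and (ii), assume (A1), (A2), $\mathcal R=\mathbb R^p$ and $\omega=\sqrt p$.*

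*(i) If $n\le p$, then (2) is almost surely unbounded below. If $4n\le p$, then with probability at least $1-e^{-p/32}$ some $\theta$ with $\|\theta-\theta_*\|\le4\sqrt{\sigma n/p}$ has singular $\hat\Sigma(\theta)$.*

*(ii) If $m\ge2$ and $n\ge C_0(m+p)$, then with probability at least $1-Ce^{-cp}$ the derivative of the AltMin map at $\hat\theta$ has an eigenvalue at least $c(m+p/r)/n$.*

*(iii) Let $m=1$, let $n$ be odd and $p\ge n+2$, and let all design and noise entries be independent random signs. There is a convex $f$ with $w(\mathcal C)\le2$ such that, with probability at least $1/2$, $\ell$ has a continuum of minimizers on $\mathcal R$.*

By (i) and (ii), the sample size and contraction factor of Theorem 1 are optimal in order. Part (i) also shows that Theorem 2 cannot hold uniformly over nearby initializations. The example in (iii) satisfies the assumptions of [4].

## 5 Conclusions

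For Gaussian designs and any convex structure, AltMin computes the global MLE from every feasible start once $n\gtrsim m+w^2$. From admissible starts it can succeed with far fewer samples, even when the likelihood has no maximizer. We have not determined whether the term $m^2\log(2m)/r$ in Theorem 2 can be replaced by $m$, or which non-Gaussian designs admit the same conclusions.

---

# Supplementary Material

## S1 Preliminaries

Constants $C,c$ may change from line to line. They never depend on $C_0$, which is chosen last, so we may take

$$\varepsilon=\sqrt{(m+\omega^2/r)/n}$$

as small as needed. Operator and nuclear norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

Let $Gv\in\mathbb R^{n\times m}$ have rows $(X_iv)^T$, so that $G$ is a standard Gaussian linear map. Use the coordinate $u=\sqrt{n\operatorname{Tr}S^{-1}}\,(\theta-\theta_*)$, and let $K$ be the image of $\mathcal R$. The error $e_{\rm orc}$ corresponds to $\|u\|=\omega$. Define

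$$A=\frac{S^{-1/2}}{\sqrt{\operatorname{Tr}S^{-1}}},\quad Q=\frac{ES^{-1/2}}{\sqrt n},\quad Yv=\frac{(Gv)A}{\sqrt n},\quad R(u)=Q-\frac{Yu}{\sqrt n},\quad \tau(u)=\frac{\|Gu\|_{\rm op}}{n\sqrt r}.$$

Then $\|A\|=1$, $\|A\|_{\rm op}=r^{-1/2}$, $Q^TQ=I$ and $\|R(u)-Q\|_{\rm op}\le\tau(u)$. Also $R(u)^TR(u)=S^{-1/2}\hat\Sigma(\theta)S^{-1/2}$.

A *step with weight* $W$ minimizes $\|R(v)W^{1/2}\|^2$ over $v\in K$. The AltMin update $u^+$ is a step with weight $W(u)=(R(u)^TR(u))^{-1}$. Comparing a minimizer $v$ with $0$ gives

$$\|(Yv)W^{1/2}\|^2\le2\sqrt n\,\langle W,Q^TYv\rangle.\tag{S.1}$$

We use Schechtman's deviation inequality in its tail form ([16]; [17, Sections 8.6 and 11.1]).

**Theorem S.1.** *Let $N\le b\|\cdot\|$ be a seminorm on $\mathbb R^{n\times m}$, and let $\Gamma$ be a standard Gaussian $n\times m$ matrix. If $\mathcal T$ lies in the unit ball and $t\ge\max\{w(\mathcal T),1\}$, then with probability at least $1-2e^{-t^2}$,*
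$$\sup_{v\in\mathcal T}\big|N(Gv)-\|v\|\,\mathbb EN(\Gamma)\big|\le Cbt.$$

The Poincaré inequality gives $\mathbb E\|\Gamma A\|/\sqrt n\in[1-1/(nr),1]$. Also $\mathbb E\|Q^T\Gamma A\|\le\sqrt m$ and $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt n$. Hence, on an event $\mathcal E$ of probability at least $1-Ce^{-\omega^2}$, every $v\in\mathcal C$ satisfies

$$\begin{gathered}\tfrac34\le\|Yv\|\le2,\qquad \|Q^TYv\|\le C\varepsilon,\qquad \|Gv\|_{\rm op}\le C(\sqrt n+\omega),\\ \sqrt n\,|\langle Q,Yv\rangle|\le C\omega,\qquad \|Q^TGv\|\le C(m+\omega).\end{gathered}\tag{S.2}$$

On $\mathcal E$, every step with a positive definite weight has a minimizer, by coercivity.

If $q=\sqrt{(m+\omega^2)/n}$ is small, a further event $\mathcal E'$ has probability at least $1-Ce^{-\omega^2}$. On it, for all $v\in\mathcal C$ and $U=Gv/\sqrt n$,

$$\|U^TU-I\|_{\rm op}\le Cq,\qquad\|Q^TU\|_{\rm op}\le Cq,\qquad\|\operatorname{diag}(Q^TU)\|\le Cq.\tag{S.3}$$

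The diagonal is taken in an eigenbasis of $S$. The last two bounds follow directly from Theorem S.1. For the first, apply it with $t^2=\omega^2+3m$ to the seminorms $Z\mapsto\|Zx\|$, with $x$ in a $\frac14$-net of $\mathbb S^{m-1}$ of size at most $9^m$.

## S2 Deterministic Analysis

**Lemma S.1 (local error bound).** *On $\mathcal E$, if $u\in K$ and $\tau(u)\le\frac14$, then $\frac12I\preceq W(u)\preceq2I$ and $\|u^+\|\le C\omega+C\varepsilon\|u\|$.*

*Proof:* The singular values of $R(u)$ lie in $[\frac34,\frac54]$. This gives the first claim, and also $\|W(u)-I\|\le C\|R(u)-Q\|\le C\|u\|/\sqrt n$. Write $W=I+(W-I)$ in (S.1) and use (S.2). We get $c\|u^+\|^2\le C(\omega+\varepsilon\|u\|)\|u^+\|$. ∎

**Lemma S.2 (global error bound).** *On $\mathcal E\cap\mathcal E'$, every $\theta\in\mathcal R$, with $\Delta=\|\theta-\theta_*\|$, satisfies*

$$\tfrac12(S+\Delta^2I)\preceq\hat\Sigma(\theta)\preceq2(S+\Delta^2I)\tag{S.4}$$

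*and $\|u^+\|\le C\omega+\frac12\|u\|$.*

*Proof:* Write $G(\theta-\theta_*)=\sqrt n\,\Delta U$ and $B=Q^TU$. Then

$$S+\Delta^2I-\hat\Sigma(\theta)=\Delta S^{1/2}B+\Delta B^TS^{1/2}+\Delta^2(I-U^TU).\tag{S.5}$$

By (S.3), the quadratic form of the right side is at most $Cq$ times that of $S+\Delta^2I$ in absolute value. This proves (S.4).

Put $\Omega=\hat\Sigma(\theta)^{-1}$, $\Omega_0=(S+\Delta^2I)^{-1}$ and $\vartheta=\operatorname{Tr}\Omega_0\asymp\operatorname{Tr}\Omega$. We have

$$\|S^{1/2}\Omega_0\|+\|S^{1/2}\Omega\|\le C\sqrt\vartheta,\qquad\|S^{1/2}\Omega_0S^{1/2}\|_{\rm op}\le1,\qquad\Delta\|S^{1/2}\Omega_0\|_{\rm op}\le1.$$

Multiply (S.5) by $S^{1/2}\Omega_0$ on the left and by $\Omega$ on the right. Each of the three resulting terms has nuclear norm at most $C\Delta\vartheta$, so $\|S^{1/2}(\Omega-\Omega_0)\|_*\le C\Delta\vartheta$.

Let $\Delta_+,U_+,B_+$ belong to the next iterate. In the original coordinates, (S.1) gives $\Delta_+\|U_+\Omega^{1/2}\|^2\le2|\langle S^{1/2}\Omega,B_+\rangle|$. Since $S^{1/2}\Omega_0$ is diagonal, (S.3) yields $\Delta_+\vartheta\le Cq(\sqrt\vartheta+\Delta\vartheta)$. As $\vartheta\ge(\sigma+\Delta^2)^{-1}$,

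$$\Delta_+\le Cq(\sqrt\sigma+\Delta).$$

If $\Delta\ge\sqrt\sigma/8$, this is at most $\Delta/2$. Otherwise $\tau(u)\le2\Delta/\sqrt\sigma\le\frac14$, and Lemma S.1 applies. ∎

From now on, $K_0$ is a compact convex set with $0\in K_0\subseteq K\cap\{\|u\|\le L\omega\}$, where $L\ge1$. Constants may depend on $L$.

**Definition S.1 (regular zero).** Let $F:\mathbb R^{n\times m}\to\mathbb R^{n\times m}$. A point $\hat u\in K_0$ is a regular zero of $F$ if for all $v\in K_0$, with $\delta=v-\hat u$, we have

$$\gamma(v):=-\sqrt n\,\langle F(R(\hat u)),Y\delta\rangle\ge0,$$

and the distance function $d(v)=(\|Y\delta\|^2+\gamma(v))^{1/2}$ satisfies

$$c\|\delta\|\le d(v)\le C\omega,\qquad\|Q^TY\delta\|\le C\varepsilon\,d(v),\qquad\|G\delta\|_{\rm op}\le C(\sqrt n+\omega)\,d(v).\tag{S.6}$$

The field of the likelihood is $R\mapsto R(R^TR)^{-1}$, which we truncate as follows. Fix $\tau_0\in[\varepsilon,\frac1{10}]$, and call $u$ *flat* if $\tau(u)\le\tau_0$. Let $\tilde R$ be the Frobenius projection of $R$ onto the convex set $\{\|R-Q\|_{\rm op}\le\tau_0\}$, and set

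$$F_0(R)=R-\tilde R+\tilde R(\tilde R^T\tilde R)^{-1}.$$

Then $F_0(Q)=Q$, and $F_0$ is Lipschitz with an absolute constant.

**Lemma S.3 (exact contraction).** *Let $\hat u$ be a regular zero of $F_0$, and let $u,u^+\in K_0$ with $u$ flat.*

*(i) If $u^+$ is flat, then $d(u^+)\le C\tau_0\,d(u)$.*

*(ii) If $\hat u$ is flat, then $d(u^+)\le C\tau_0^2\,d(u)$.*

*Proof:* Write $R,R^+,\hat R$ for the residuals at $u,u^+,\hat u$, and let $\tilde R$ be the projection of $\hat R$. Put $W=W(u)$, $\hat W=(\tilde R^T\tilde R)^{-1}$, $D=Y(u-\hat u)$ and $D^+=Y(u^+-\hat u)$. Optimality of $u^+$ on $K_0$ gives $\langle R^+W,D^+\rangle\ge0$. Hence

$$\gamma(u^+)\le\sqrt n\,\langle R^+W-F_0(\hat R),D^+\rangle,$$

where

$$R^+W-F_0(\hat R)=-D^+/\sqrt n+(R^+-\tilde R)(W-I)+\tilde R(W-\hat W).$$

We have $\|R^+-\tilde R\|\le\|D^+\|/\sqrt n$. In (i) this holds because projection is nonexpansive, and in (ii) because $\tilde R=\hat R$. Since $\|W-I\|_{\rm op}\le\frac12$,

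$$\tfrac12d(u^+)^2\le\sqrt n\,\|W-\hat W\|\,\|\tilde R^TD^+\|\le C\sqrt n\,\|R^TR-\tilde R^T\tilde R\|\;\tau_0\,d(u^+).$$

The last step uses $\|\tilde R^TD^+\|\le\|Q^TD^+\|+\tau_0\|D^+\|$ and (S.6).

Now $\sqrt n\|R-\tilde R\|\le\|D\|\le d(u)$, which proves (i). In (ii), $\sqrt n(R^TR-\hat R^T\hat R)=-R^TD-D^T\hat R$, and this has norm at most $C\tau_0d(u)$. ∎

## S3 Probabilistic Analysis

### S3.1 Bounding the width of rescaled differences

Let $\Pi$ be the projection onto $K_0$, and put $\nu=z-\Pi z$. The map $\Pi$ is the 1-Lipschitz gradient of the convex function

$$\phi(z)=\max_{v\in K_0}\big(\langle z,v\rangle-\tfrac12\|v\|^2\big).$$

For almost every $z$, its derivative $J=J(z)$ exists, is symmetric, and satisfies $0\preceq J\preceq I$. Moreover $J\nu=0$, because $\Pi(z+t\nu)=\Pi z$ for $t\ge0$. For $v\in K_0$ define

$$a_z(v)^2=\|z-v\|^2-\|\nu\|^2=\|v-\Pi z\|^2-2\langle\nu,v-\Pi z\rangle\ge\|v-\Pi z\|^2.$$

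Let $\mathcal T(z)$ consist of $0$ and all vectors $(v-\Pi z)/a_z(v)$ with $v\in K_0\setminus\{\Pi z\}$. It lies in the unit ball. With $\varphi$ the standard Gaussian density, let

$$\mu(dz)=\varphi(z-\Pi z)\,dz=e^{\phi(z)}\varphi(z)\,dz.$$

**Lemma S.4.** *For each $\lambda\ge0$,*

$$\int e^{\lambda\operatorname{Tr}J}d\mu\le e^{C_\lambda\omega^2},\qquad\int e^{w(\mathcal T(z))^2/128}\,d\mu\le e^{C\omega^2}.$$

*Proof:* Let $H$ be the support function of $K_0$, so that $0\le\phi\le H$. It is $L\omega$-Lipschitz, and $\mathbb EH(g)\le L\omega(w(\mathcal C)+1)$. Gaussian concentration gives $\mathbb Ee^{tH(g)}\le e^{C_t\omega^2}$ for every $t\geq0$.

Put $t=e^\lambda$. The map $z\mapsto t\Pi z+\nu$ is Lipschitz and injective, and its value has distance $\|\nu\|$ from $tK_0$. Its Jacobian is $\det(I+(t-1)J)\ge t^{\operatorname{Tr}J}$. Changing variables,

$$\int t^{\operatorname{Tr}J}d\mu\le(2\pi)^{-p/2}\int e^{-\operatorname{dist}(x,tK_0)^2/2}dx\le\mathbb Ee^{tH(g)}.$$

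This proves the first claim.

For the second, let $z,g$ be independent standard Gaussian vectors. Put $z_\alpha=z\cos\alpha+g\sin\alpha$ and $g_\alpha=dz_\alpha/d\alpha$. This rotation preserves the law of $(z,g)$. Define

$$\kappa(z,g)=\langle g,J(z)g\rangle,\qquad\kappa^*=\sup_{0<\alpha\le1}\frac1\alpha\int_0^\alpha\kappa(z_s,g_s)\,ds.$$

The first claim gives $\mathbb Ee^{\kappa/4}=\mathbb E\det(I-J/2)^{-1/2}\le\mathbb Ee^{\operatorname{Tr}J/2}\le e^{C\omega^2}$. Apply Jensen's inequality and the $L^2$ Hardy–Littlewood maximal inequality to $e^{\kappa/8}$ on each circular orbit, and then average over $(z,g)$. This gives $\mathbb Ee^{\kappa^*/4}\le C\,\mathbb Ee^{\kappa/4}$. By Hölder's inequality,

$$\Theta:=\kappa^*+H(z)+H(g)+H(-g)\quad\text{satisfies}\quad\mathbb Ee^{\Theta/16}\le e^{C\omega^2}.$$

The function $\alpha\mapsto\phi(z_\alpha)$ has a Lipschitz derivative. Almost surely, its second derivative equals $\kappa(z_\alpha,g_\alpha)-\langle z_\alpha,\Pi z_\alpha\rangle$ for almost every $\alpha$. The inner product is nonnegative because $0\in K_0$. Hence for $0<\alpha\le1$ and $v\in K_0$,

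$$\langle z_\alpha,v\rangle-\tfrac12\|v\|^2\le\phi(z_\alpha)\le\phi(z)+\alpha\langle g,\Pi z\rangle+\tfrac12\alpha^2\kappa^*.$$

With $a=a_z(v)$ we have $\langle z,v\rangle-\frac12\|v\|^2=\phi(z)-a^2/2$. Both $1-\cos\alpha$ and $\alpha-\sin\alpha$ lie in $[0,\alpha^2/2]$. Rearranging gives

$$\sin\alpha\,\langle g,v-\Pi z\rangle\le\tfrac12(a^2+\alpha^2\Theta).$$

If $0<a^2\le\Theta$, take $\alpha=a/\sqrt\Theta$ to get $\langle g,v-\Pi z\rangle\le2a\sqrt\Theta$. If $a^2>\Theta$, the same bound follows from $\langle g,v-\Pi z\rangle\le H(g)+H(-g)\le\Theta$.

Thus $w(\mathcal T(z))^2\le4\,\mathbb E_g\Theta$, and Jensen's inequality gives $\mathbb Ee^{w(\mathcal T(z))^2/64}\le e^{C\omega^2}$. Cauchy–Schwarz and $\mathbb Ee^{2\phi}\le e^{C\omega^2}$ finish the proof. ∎

### S3.2 Existence of a regular zero

**Lemma S.5.** *Let $F$ be a fixed $L$-Lipschitz map with $1/L\le\|F(Q)A\|\le L$. If $\varepsilon\le c(L)$, then $F$ has a regular zero with probability at least $1-Ce^{-\omega^2}$.*

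*Proof:* **Step 1: an equation for the zero.** Let $h_0=F(Q)A/\|F(Q)A\|$, and define the convex set

$$\mathcal H=\{Z:\|ZA\|\le2\sqrt n,\ |\langle h_0,Z\rangle|\le C\omega\}.$$

By Theorem S.1, the event $\mathcal E_F=\mathcal E\cap\{G\mathcal C\subseteq\mathcal H\}$ has probability at least $1-Ce^{-\omega^2}$. For $y=tZ$ with $Z\in\mathcal H$ and $0\le t\le L\omega$, put

$$\beta=\|F(Q-yA/n)A\|,\qquad h(y)=F(Q-yA/n)A/\beta.$$

Since $\|F(Q-yA/n)-F(Q)\|\le C\omega/\sqrt n$, we have

$$\beta\asymp1,\qquad\|h-h_0\|\le C\varepsilon,\qquad|\langle h,Z'\rangle|\le C\omega\quad\text{for all }Z'\in\mathcal H.\tag{S.7}$$

Let $\mathcal A$ denote right multiplication by $A$, and let $P_h$ project onto $h^\perp$ in $\mathbb R^{n\times m}$. For almost every $y$,

$$Dh=-(n\beta)^{-1}P_h\,\mathcal A\,DF\,\mathcal A.\tag{S.8}$$

On $\mathcal E_F$, define the Lipschitz map

$$\Psi(z)=z-\Pi z-G^*h(G\Pi z).$$

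Since $\Psi(z)-z$ is bounded, $\Psi$ is onto by Brouwer's theorem. If $\|\Psi(z)\|\le1$, then (S.7) gives $|\langle\nu,v\rangle|\le C\omega^2$ on $K_0$, and so $a_z\le C\omega$ on $K_0$.

Let $M\ge1$ be a constant fixed in Step 6, and let $M'$ be a large constant multiple of $M$. Call $z$ *good* if all $x\in\mathcal T(z)$ satisfy

$$\|Yx\|^2\ge\tfrac14\|x\|^2-M'\varepsilon,\qquad\|Q^TYx\|\le M'\varepsilon,\qquad\|Gx\|_{\rm op}\le M'(\sqrt n+\omega).\tag{S.9}$$

Suppose $z$ is good and $\Psi(z)=0$, and take $\hat u=\Pi z$. Then

$$\gamma(v)=-\beta\langle\nu,\delta\rangle=\tfrac\beta2\big(a_z(v)^2-\|\delta\|^2\big)\ge0.$$

For small $\varepsilon$, the first bound in (S.9) gives $d(v)\ge c\,a_z(v)$. Also $d(v)\le C\omega$, by (S.2) and the bound on $a_z$. Hence (S.6) holds. It therefore suffices to find a good zero of $\Psi$. The constants $C$ below do not depend on $M$.

**Step 2: counting.** Clearing denominators in (S.9) shows that the good points form a closed set. For $0<\xi\le1$, let $\mathcal F_\xi$ be the event that $\mathcal E_F$ holds and no $z$ with $\|\Psi(z)\|\le\xi$ is good. By compactness, as $\xi\downarrow0$ these events increase to the event that $\mathcal E_F$ holds and no zero is good. Let $V_\xi$ be the volume of a ball of radius $\xi$ in $\mathbb R^p$. Surjectivity of $\Psi$ and the area formula give

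$$\mathbb P(\mathcal F_\xi)\le V_\xi^{-1}\int\mathbb E\Big[\mathbf 1\{\mathcal E_F,\ \|\Psi(z)\|\le\xi,\ z\text{ not good}\}\,|\det D\Psi(z)|\Big]dz.\tag{S.10}$$

**Step 3: conditioning.** Fix $z$, and write $\Pi z=t\bar u$ with $\bar u\in\mathcal C$ and $t\ge0$. Let $P=I-\bar u\bar u^T$ and $Z=G\bar u$. On $\{Z\in\mathcal H\}$, put

$$h=h(tZ),\qquad\zeta=\langle h,Z\rangle,\qquad g=PG^*h,\qquad G'=P_hGP.$$

Then

$$Gx=\langle\bar u,x\rangle Z+G'x+\langle g,x\rangle h,\qquad\Psi(z)=\nu-\zeta\bar u-g.\tag{S.11}$$

Given $Z$, the vector $g$ is standard Gaussian on $\bar u^\perp$, and $G'$ is an independent standard Gaussian map from $\bar u^\perp$ to $h^\perp$.

By (S.7) and (S.8), the derivative of $Z\mapsto\zeta$ in direction $h_0$ is almost everywhere at least

$$\langle h,h_0\rangle-\frac{Ct}n\|(Z-\zeta h)A\|\,\|h_0A\|\ge1-C\varepsilon\ge\tfrac12.$$

Each line parallel to $h_0$ meets $\mathcal H$ in an interval. So the law of $\zeta$, restricted to $\{Z\in\mathcal H\}$, has density at most $2/\sqrt{2\pi}$. It is supported on $|\zeta|\le C\omega$. Consequently, with $\varphi_\xi(\nu)=\sup_{\|x-\nu\|\le\xi}\varphi(x)$,

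$$\mathbb P(Z\in\mathcal H,\ \|\nu-\zeta\bar u-g\|\le\xi)\le V_\xi\,e^{C\omega^2}\varphi_\xi(\nu).\tag{S.12}$$

For $x=(v-\Pi z)/a_z(v)$ we have $|\langle\nu,x\rangle|\le a_z(v)/2$. Recall also that $J\nu=0$. Thus on $\mathcal E_F\cap\{\|\Psi(z)\|\le1\}$, (S.11) gives

$$\sup_{x\in\mathcal T(z)}|\langle g,x\rangle|\le C\omega,\qquad\|J^{1/2}g\|\le C\omega.\tag{S.13}$$

**Step 4: goodness.** Suppose $w(\mathcal T(z))\le M\omega$. Given $Z$, apply Theorem S.1 on $P\mathcal T(z)$, with deviation parameter $M\omega$, to the four seminorms

$$\|\cdot A\|/\sqrt n,\qquad|\langle ZA,\cdot\,A\rangle|/n,\qquad\|Q^T\cdot A\|/\sqrt n,\qquad\|\cdot\|_{\rm op},$$

each composed with $P_h$. This composition changes each mean by at most the Lipschitz constant of the seminorm. Outside an event $\mathcal B$, determined by $(Z,G')$ and of conditional probability at most $8e^{-M^2\omega^2}$, all $x\in\mathcal T(z)$ satisfy

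$$\frac{\|(G'x)A\|}{\sqrt n}\ge\|Px\|-CM\varepsilon,\qquad\frac{|\langle ZA,(G'x)A\rangle|}n+\frac{\|Q^T(G'x)A\|}{\sqrt n}\le CM\varepsilon,$$

and $\|G'x\|_{\rm op}\le CM(\sqrt n+\omega)$.

Now work on $\mathcal E_F\cap\{\|\Psi(z)\|\le1\}$, outside $\mathcal B$. By (S.2), the first two terms of (S.11) contribute to $Yx$ a matrix of squared norm at least $\frac12\|x\|^2-CM\varepsilon$. By (S.13), the third term contributes norm at most $C\varepsilon$ to $Yx$ and at most $C\omega$ to $Gx$. This proves the first bound in (S.9). The other two follow from the triangle inequality and (S.2), so $z$ is good.

If $w(\mathcal T(z))>M\omega$, take $\mathcal B$ to be the whole space.

**Step 5: the determinant.** For almost every $z$, almost surely on $\mathcal E_F$,

$$D\Psi=I-J+BJ,\qquad B=(n\beta)^{-1}G^*P_h\,\mathcal A\,DF\,\mathcal AG.$$

(When $\Pi z\ne0$, the argument of $F$ has a density. Almost everywhere on the convex set $\{\Pi z=0\}$, we simply have $J=0$ and $D\Psi=I$.)

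By Sylvester's identity, $\det D\Psi=\det(I-J+J^{1/2}BJ^{1/2})$. Since $\|I-J\|_{\rm op}\le1$, each singular value of this matrix is at most one plus the corresponding singular value of $J^{1/2}BJ^{1/2}$. Therefore, on the event in (S.10),

$$\log|\det D\Psi|\le\|J^{1/2}BJ^{1/2}\|_*\le\frac Cn\|\mathcal AP_hGJ^{1/2}\|\,\|\mathcal AGJ^{1/2}\|\le C+\frac Cn\|\mathcal AG'J^{1/2}\|^2.$$

The last step uses (S.11), (S.13), $\|ZA\|\le2\sqrt n$ and $\omega/\sqrt r\le\sqrt n$.

Let $\mathcal D$ be the exponential of the right side. Given $Z$, the map $\mathcal AG'J^{1/2}/\sqrt n$ is a centered Gaussian vector. Its covariance has trace at most $\operatorname{Tr}J$ and operator norm at most $1/(nr)$. Hence $\mathbb E[\mathcal D^2\mid Z]\le Ce^{C\operatorname{Tr}J}$, and Cauchy–Schwarz gives

$$\mathbb E[\mathcal D\mathbf 1_{\mathcal B}\mid Z]\le Ce^{C\operatorname{Tr}J}\chi(z),\qquad\chi(z)=e^{-M^2\omega^2/2}+\mathbf 1\{w(\mathcal T(z))>M\omega\}.$$

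**Step 6: conclusion.** Insert this bound and (S.12) into (S.10), using the conditional independence of $g$ and $G'$. Let $\xi\downarrow0$. Dominated convergence applies because $K_0$ is bounded and $\operatorname{Tr}J\le p$. Cauchy–Schwarz and Lemma S.4 then give

$$\lim_{\xi\downarrow0}\mathbb P(\mathcal F_\xi)\le e^{C\omega^2}\int e^{C\operatorname{Tr}J}\chi\,d\mu\le e^{(C-cM^2)\omega^2}.$$

Choose $M$ so that this is at most $e^{-\omega^2}$. ∎

### S3.3 Bounding the trajectory

We now work under the hypotheses of Theorem 2, and constants may depend on $k$. Put

$$\bar\omega^2=\omega^2+m^2\log(2m),\qquad\bar\varepsilon=\bar\omega/\sqrt{nr},\qquad\mathcal W=\{W:(2k)^{-1}I\preceq W\preceq2kI\}.$$

Replacing $\omega$ by $\bar\omega$ turns $\varepsilon$ into a number at most $2\bar\varepsilon$, because $r\le m$. On $\mathcal E$, (S.1) and the last bound of (S.2) show that every step with weight in $\mathcal W$ has norm at most $C(m+\omega)$. This is the uniform estimate behind [4, Lemma 2]. Choose $L$ so that all such steps lie in $K_0=K\cap\{\|u\|\le L\bar\omega\}$.

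**Lemma S.6.** *Suppose $\bar\omega^2>n$. With probability at least $1-Ce^{-\omega^2}-Ce^{-cn}$, the iterates satisfy $u_t\in K_0$ and $\tau(u_t)\le C_2\bar\varepsilon$ for $1\le t\le n$, where $C_2=C_2(k)\ge1$. The conclusion $u_1\in K_0$ also holds when $\bar\omega^2\le n$.*

*Proof:* **Auxiliary trajectories.** Let $\mathcal N$ be a $\frac12$-net of $\mathbb S^{m-1}$ of size at most $5^m$. For $b\in\mathcal N$, put $G^bv=(Gv)(I-bb^T)$, and define $Y^b,R^b$ from $G^b$. The difference $R(v)-R^b(v)$ has rank at most one and norm at most $\tau(v)$.

Let $\Delta=\|\hat\theta_{(0)}-\theta_*\|$, $\lambda_0=\lambda_{\min}(I+\Delta^2S^{-1})$, and $\lambda_t=1$ for $t\ge1$. Scaling a weight does not change the step, so AltMin uses the weights $W_t=\lambda_tW(u_t)$. Starting from $u_0^b=u_0$, define recursively:

- $W_t^b$ is the inverse of the projection of $R^b(u_t^b)^TR^b(u_t^b)/\lambda_t$ onto $\mathcal W$;
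- $u_{t+1}^b$ is the least-norm minimizer of $\|R^b(v)(W_t^b)^{1/2}\|^2$ over $K_0$.

For the least squares initialization, take $W_0=W_0^b=S/\sigma$ instead.

Each $u_t^b$ is independent of the map $v\mapsto(Gv)b$. Thus, with probability at least $1-n5^me^{-2n}$,

$$\|(Gu_t^b)b\|\le3\sqrt n\,L\bar\omega\qquad(b\in\mathcal N,\ 1\le t\le n).\tag{S.14}$$

**The first weight.** Apply (S.3) to the single direction $\hat\theta_{(0)}-\theta_*$, with $cn$ in place of $\omega^2$. With probability at least $1-Ce^{-cn}$, (S.4) holds at $\hat\theta_{(0)}$. Then $W_0\in\mathcal W$, so $u_1\in K_0$. Moreover $\|R(u_0)\|_{\rm op}\le\sqrt{2k\lambda_0}$ and $\tau(u_0)\le2\Delta/\sqrt\sigma\le2\sqrt{k\lambda_0}$. Projection is nonexpansive and inversion is Lipschitz on $\mathcal W$. So for $t=0$ and some $C_3=C_3(k)\ge1$,

$$W_t\in\mathcal W,\qquad\max_{b\in\mathcal N}\|W_t-W_t^b\|\le C_3.\tag{S.15}$$

For the least squares initialization this is immediate.

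**Reference points.** The set $\mathcal W$ has a Frobenius $1$-net of size at most $(6k\sqrt m)^{m^2}\le e^{C\bar\omega^2}$. For each $W^\circ$ in this net, apply Lemma S.5 to $F(R)=RW^\circ$, with a large multiple of $\bar\omega$ in place of $\omega$. With probability at least $1-Ce^{-\bar\omega^2}$, all these fields have regular zeros.

**Induction.** Assume (S.15) for some $t<n$. Choose $W^\circ$ in the net within distance $1$ of $W_t$. Let $u^\circ$ be its regular zero, with associated functions $\gamma$ and $d$. Write $R^\circ=R(u^\circ)$ and $\tau^\circ=\tau(u^\circ)$. Let the index $b=0$ denote the true trajectory.

For $b\in\mathcal N\cup\{0\}$, put $v=u^b_{t+1}$, $\delta=v-u^\circ$, $D=Y\delta$ and $D^b=Y^b\delta$. Since $\bar\omega^2>n$, (S.6) gives

$$\|D-D^b\|_*\le\sqrt n\,\tau(\delta)\le C\bar\varepsilon\,d(v).\tag{S.16}$$

Optimality of $v$ gives $\|D^b(W_t^b)^{1/2}\|^2\le\sqrt n\langle R^b(u^\circ)W_t^b,D^b\rangle$. Add $\gamma(v)=-\sqrt n\langle R^\circ W^\circ,D\rangle$ to both sides. By (S.16), the left side is then at least $c\,d(v)^2$. The right side is $\sqrt n$ times

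$$\langle R^b(u^\circ)W_t^b,D^b-D\rangle+\langle(R^b(u^\circ)-R^\circ)W_t^b,D\rangle+\langle W_t^b-W^\circ,R^{\circ T}D\rangle.$$

These three terms are at most $C(1+\tau^\circ)\bar\varepsilon\,d(v)$, $C\tau^\circ d(v)$ and $C(\bar\varepsilon+\tau^\circ)d(v)$, respectively. Hence

$$d(v)\le C\sqrt n\,(\bar\varepsilon+\tau^\circ),\qquad\tau(\delta)\le C\bar\varepsilon(\bar\varepsilon+\tau^\circ).$$

Combining this with (S.14),

$$\tau^\circ\le\frac{2}{n\sqrt r}\max_{b\in\mathcal N}\|(Gu^\circ)b\|\le6L\bar\varepsilon+C\bar\varepsilon(\bar\varepsilon+\tau^\circ).$$

For small $\bar\varepsilon$ we conclude that $\tau^\circ\le C\bar\varepsilon$. Taking $b=0$ gives $\tau(u_{t+1})\le C_2\bar\varepsilon$, so $W_{t+1}\in\mathcal W$. For every $b\in\mathcal N\cup\{0\}$,

$$\|R^b(u^b_{t+1})-R^\circ\|\le\tau^\circ+\|D^b\|/\sqrt n\le C\bar\varepsilon.$$

Therefore $\|W_{t+1}-W_{t+1}^b\|\le C\bar\varepsilon\le C_3$. This restores (S.15), with constants independent of $t$. ∎

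## S4 Proofs of Theorems 1, 2 and Proposition 1

**Proof of Theorem 1.** Iterating Lemma S.2 proves (a). That lemma also gives an absolute $L$ such that $K_0=K\cap\{\|u\|\le L\omega\}$ is preserved by the update, contains every fixed point, and contains $u_{T_0}$.

Since $\omega\le\sqrt n$, (S.2) makes every point of $K_0$ flat for $\tau_0=C\varepsilon$. Lemma S.5 supplies a regular zero $\hat u$ of $F_0$, and Lemma S.3(ii) gives

$$d(u^+)\le C\varepsilon^2d(u)\qquad(u\in K_0).$$

Since $c\|u-\hat u\|\le d(u)\le C\omega$, this proves (5). It also shows that $\hat u$ is a fixed point and that there is no other. By (S.4), $\ell$ is continuous and coercive on $\mathcal R$. It therefore has a global minimizer, which must be this fixed point. ∎

**Remark:** Part (a) also holds for centered sub-Gaussian designs as in [4], with constants depending on their parameters and an extra failure probability $2e^{-c\max\{m,w(\mathcal C)^2\}}$. Lemmas S.1 and S.2, with $q$ in place of $\varepsilon$, need only $U^TU\asymp I$, the last two bounds of (S.3), and the fourth bound of (S.2). The first of these is [4, Lemma S.4]. The others follow from Talagrand's comparison inequality for the bilinear process $\langle QB,Gv\rangle$, whose $\psi_2$-norm is at most $C\|B\|\|v\|$. Let $B$ range over unit rank-one matrices, unit diagonal matrices, and $\{A\}$, respectively.

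**Proof of Theorem 2.** Use $K_0$ from Section S3.3. If $\bar\omega^2\le n$, every point of $K_0$ has $\tau(u)\le C\bar\varepsilon$ by (S.2); enlarge $C_2$ to exceed this constant. Set $\tau_0=3C_2\bar\varepsilon$. Let $\hat u$ be a regular zero of $F_0$, from Lemma S.5 with $\bar\omega$ in place of $\omega$. The update of any flat point lies in $K_0$, because its weight is in $\mathcal W$.

We claim that $\hat u$ and all $u_t$ with $t\ge1$ are flat. This is clear if $\bar\omega^2\le n$. Otherwise, Lemmas S.6 and S.3(i) give $d(u_n)\le C\bar\omega2^{-n}\le Cn2^{-n}$. By (S.6), every $v\in K_0$ with $d(v)\le d(u_n)$ satisfies

$$\tau(v-\hat u)\le C\bar\varepsilon\,d(v)/\sqrt n\le C_2\bar\varepsilon.$$

Taking $v=u_n$ gives $\tau(\hat u)\le2C_2\bar\varepsilon$. Hence $\hat u$ and every such $v$ are flat. By induction, Lemma S.3(ii) keeps all later iterates in this sublevel set of $d$. This proves the claim.

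Lemma S.3(ii) now applies at every $t\ge1$, so $\|u_T-\hat u\|\le C\bar\omega(C\bar\varepsilon^2)^{T-1}$. Since $\bar\omega/\sqrt{n\operatorname{Tr}S^{-1}}=\sqrt\sigma\,\bar\varepsilon$, this is the stated rate. The same lemma shows that $\hat u$ is a fixed point. Finally, Lemma S.1, with the original $\omega$, gives $\|\hat u\|\le C\omega+\frac12\|\hat u\|$. ∎

**Proof of Proposition 1.** (i) Let $x$ be a unit eigenvector of $S$ for $\sigma$. The map $v\mapsto(Gv)x$ is an $n\times p$ standard Gaussian matrix, so $(Gv)x=Ex$ almost surely has a solution. At $\theta=\theta_*+v$, the matrix $\hat\Sigma(\theta)$ is singular. Taking $\Sigma=\hat\Sigma(\theta)+tI$ with $t\downarrow0$ sends (2) to $-\infty$.

If $4n\le p$, the least singular value of this Gaussian matrix is at least $\sqrt p/4$ with probability at least $1-e^{-p/32}$ [17, Section 7.3]. Since $\|Ex\|=\sqrt{n\sigma}$, the least-norm solution has the stated size.

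(ii) Work on the event of Theorem 1, in a basis where $A=\operatorname{diag}(a_j)$ and $a_1^2=1/r$. Let $\hat R=R(\hat u)$, $\hat W=W(\hat u)$ and $\mathcal S\delta=\hat R^TY\delta+(Y\delta)^T\hat R$. Differentiate the normal equation $Y^*(R(u^+)W(u))=0$ at $\hat u$. The derivative $\delta\mapsto\delta^+$ of the update satisfies

$$\langle(Y\delta^+)\hat W,Y\delta'\rangle=\tfrac12\langle\hat W(\mathcal S\delta)\hat W,\mathcal S\delta'\rangle\qquad\text{for all }\delta'.$$

Both bilinear forms are symmetric, so its largest eigenvalue is at least $c\max_{\|\delta\|=1}\|\mathcal S\delta\|^2$.

Let $\|\delta\|=1$. By (S.3) and polarization, $n^{-1}[(G\hat u)^TG\delta+(G\delta)^TG\hat u]$ is within $Cq\omega$ of a multiple of $I$ in operator norm. Replacing $\hat R$ by $Q$ therefore changes the off-diagonal part of $\mathcal S\delta$ by at most $Cq\varepsilon$.

After this replacement, entry $(j,l)$ with $j<l$ equals $\sqrt{(a_j^2+a_l^2)/n}\,\langle g_{jl},\delta\rangle$, for independent standard Gaussian vectors $g_{jl}$. Chi-square lower tails give two lower bounds on the squared operator norm of the off-diagonal map, with probability at least $1-Ce^{-cp}$. Entry $(1,2)$ alone gives $p/(2nr)$. Averaging over the $p$ coordinate vectors $\delta$ gives $(m-1)/(2n)$. The norm is thus at least $c\varepsilon$, which dominates $Cq\varepsilon$.

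(iii) Take $\theta_*=0$ and $K_j=\{\theta:4\sqrt p\,\|\theta_{2:p}\|\le j\theta_1\}$ for $j=1,2$. Then $w(K_2\cap\mathbb S^{p-1})\le2$. For each of the finitely many data sets $D=(X,y)$, choose a least squares solution $\theta_D$ on $K_1$. One exists because $|X_i\theta|\ge\frac34\theta_1$ on $K_1$. The vector $\nu_D=X^T(y-X\theta_D)$ lies in the polar cone of $K_1$ and is orthogonal to $\theta_D$. Let $f$ be the distance to

$$\mathcal R=K_2\cap\bigcap_D\{\theta:\langle\nu_D,\theta\rangle\le0\}\supseteq K_1.$$

Each $\theta_D$ remains optimal on $\mathcal R$.

With probability $\frac12$ we have $(X^Ty)_1>0$. Then $\theta_D\ne0$, so $\theta_D$ is interior to $K_2$. All constraints active at $\theta_D$ have normals in the normal cone of $K_1$ at $\theta_D$, which is contained in a line. Every small displacement in $\ker X$ orthogonal to this line is therefore feasible and optimal. These displacements span a space of dimension at least $p-n-1\ge1$. ∎
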